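\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\allowdisplaybreaks

\title{Minimax risk and optimal sampling rate for a reactive drift in Ornstein--Uhlenbeck and Mat\'ern-type noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate the current value of a drift from samples corrupted by stationary Gaussian noise. The drift is Lipschitz in mean square and may react to the observations already taken. For Ornstein--Uhlenbeck noise we compute the minimax risk over all estimators, for every sampling design, and show that a stochastic gradient ascent attains it. Sampling too often increases this risk. Over a long observation window there is a unique optimal sampling rate for all parameter values. On a fixed window a finite sample size beats the high frequency limit, unless no sample size improves on the last observation alone. Deterministic drifts cannot produce this effect.

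We then consider spectral densities that are analytic in a strip, with bounded logarithmic derivative, and decay like $|\omega|^{-2H-1}$ with $0<H<1$. For long windows and small Lipschitz constants we find a universal threshold $H_c\approx0.22$: a finite sampling rate is optimal if $H>H_c$, and none is if $H<H_c$. The proof rests on a lower bound of Szeg\H{o} type, which we show to be the exact minimax risk in the relevant range of rates.
\end{abstract}

Key words and phrases: minimax estimation, sampling rate, Ornstein--Uhlenbeck process, feedback, Hurst index, Szeg\H{o} function.

AMS 2020 classification: 62C20, 62M20, 62K05, 60G35.

\section{Introduction and statement of the main results}

More frequent data do not always lead to better results. This is known for realized variance under microstructure noise \cite{AMZ}, and for cooperation between imperfectly monitored players \cite{AMP,SS}. Bernardi, Lanconelli, Lauria and Per\c{c}in \cite{BLLP} found another instance. They estimate the final value of a Lipschitz drift in Ornstein--Uhlenbeck noise by exponential smoothing with a fixed learning rate, and show that the worst mean square error is smallest at a finite sample size.

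We ask when a finite optimal sampling rate belongs to the estimation problem itself, so that no choice of estimator can remove it. For deterministic drifts this never happens: a grid of mesh $h/2$ contains the grid of mesh $h$, and the statistician may ignore the extra points. That argument fails if the drift responds to the observations. Such feedback is the defining feature of observation-driven time series \cite{Cox,CKL}, and it is a standard part of the model in time-varying stochastic optimization \cite{CDH}. A new observation then informs the drift as well as the statistician, and we determine which of the two gains more.

Let $\{Y(t)\}_{t\in\mathbb R}$ be a centered stationary Gaussian process with known law and variance $v$. A \emph{design} is a deterministic set of times $\mathbf t=(t_0<\dots<t_n)$. We write $h_k:=t_k-t_{k-1}$ and $Y_k:=Y(t_k)$, and we observe
\begin{align*}
X_k:=m_k+Y_k,\qquad k=0,\dots,n.
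\end{align*}
We call $(m_k)$ a \emph{reactive drift} if
\begin{itemize}
\item $m_k$ is a measurable function of $(U,X_0,\dots,X_{k-1})$, where $U$ is a random element independent of $Y$;
\item for a known constant $K>0$, with $\|\cdot\|$ the norm of $L^2(\Omega)$,
\begin{align}\label{lip}
\|m_k-m_{k-1}\|\le Kh_k,\qquad k=1,\dots,n.
\end{align}
\end{itemize}
These conditions correspond to Assumptions 1 and 2(i) of \cite{CDH}. They cover every deterministic $K$-Lipschitz function. The \emph{minimax risk} is
\begin{align*}
R(\mathbf t):=\inf_{\hat m}\ \sup_{(m_k)}\ \E\big[(\hat m(X_0,\dots,X_n)-m_n)^2\big],
\end{align*}
where $\hat m$ ranges over all Borel functions and $(m_k)$ over all reactive drifts. The estimator $X_n$ shows that $R(\mathbf t)\le v$. For a fixed window and for a long window we set, respectively,
\begin{align*}
R_N:=R\big(0,\tfrac1N,\dots,1\big),\qquad \R(h):=\limsup_{n\to\infty}R(0,h,\dots,nh).
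\end{align*}
Unlike \cite{BLLP} we include the time $0$, so that the window does not change with $N$.

For deterministic drifts the best linear estimators are described in \cite{SY,Donoho}. The recent paper \cite{Khod} finds, up to constant factors, the minimax cumulative error for deterministic drifts in autoregressive noise. For reactive drifts, \cite{CDH} gives upper bounds under martingale noise. Estimation games with quadratic constraints go back to \cite{YJ}. Related formulations are jamming games \cite{BB}, mixed $H_2/H_\infty$ analysis with causal disturbances \cite{ZGBD}, and distributionally robust filtering \cite{KHMH}, where linear filters are minimax and are found by convex programming. A pursuit game in which observing exposes the observer is studied in \cite{HZ}. Our least favourable drifts adapt the feedback code of Schalkwijk and Kailath \cite{SK}, whose use with coloured noise is developed in \cite{Butman,Kim}. To our knowledge, the exact risks below and their dependence on the sampling rate are new.

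The first two theorems concern \emph{Ornstein--Uhlenbeck noise}, for which
\begin{align*}
\E[Y(t)Y(s)]=ve^{-\theta|t-s|},\qquad v=\frac{\sigma^2}{2\theta},\qquad\theta,\sigma>0.
\end{align*}

\begin{theorem}\label{exact}
Let the noise be Ornstein--Uhlenbeck and let $\mathbf t$ be any design. Set $\rho_k:=e^{-\theta h_k}$, $s_k:=\sqrt{v(1-\rho_k^2)}$, $x_0:=\sqrt v$ and
\begin{align*}
d_k&:=\min\Big\{Kh_k,\ \frac{s_k^2}{\rho_kx_{k-1}}-(1-\rho_k)x_{k-1}\Big\},&
b_k&:=(1-\rho_k)x_{k-1}+d_k,\\
\alpha_k&:=\frac{(x_{k-1}+d_k)b_k}{b_k^2+s_k^2},&
x_k&:=\frac{(x_{k-1}+d_k)s_k}{\sqrt{b_k^2+s_k^2}}.
\end{align*}
Then $R(\mathbf t)=x_n^2$. A minimax estimator is $\hat m_n$, where $\hat m_0:=X_0$ and
\begin{align}\label{sga}
\hat m_k:=\hat m_{k-1}+\alpha_k\big(X_k-\rho_kX_{k-1}-(1-\rho_k)\hat m_{k-1}\big).
\end{align}
\end{theorem}

\begin{theorem}\label{rate}
Let the noise be Ornstein--Uhlenbeck and set
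\begin{align*}
\mu:=\frac{K}{\theta\sqrt v},\qquad B(y):=\frac{e^{-y}-1+y}{e^y-1-y}.
\end{align*}
\begin{enumerate}
\item[(i)] The function $\R$ has a unique minimizer $h^\star\in(0,\infty)$. The number $y=\theta h^\star$ is the unique positive solution of
\begin{align}\label{opt}
\frac{2(\sinh y-y)}{y^2}\sqrt{1-B(y)^2}=\mu,
\end{align}
and $\R(h^\star)=v(1-B(y)^2)<\lim_{h\to0}\R(h)$. Moreover, $\R(h^\star)$ is the infimum of $R(\mathbf t)$ over all designs, equally spaced or not.
\item[(ii)] The limit $R_\infty:=\lim_NR_N$ exists, and $R_\infty=v$ if and only if $\mu\ge1$. If $\mu<(e^\theta-1)/\theta$, then $\min_NR_N$ exists and is strictly smaller than $R_\infty$. Otherwise $R_N=v$ for every $N$.
\end{enumerate}
\end{theorem}

To find which property of the noise is responsible, write $\E[Y(t)Y(0)]=\frac1{2\pi}\int e^{i\omega t}S(\omega)d\omega$ and assume the following.
\begin{itemize}
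\item[(A1)] $S$ extends to a zero-free holomorphic function on a horizontal strip around $\mathbb R$, and $S'/S$ is bounded on that strip.
\item[(A2)] $S(\omega)\sim\ell|\omega|^{-p}$ as $\omega\to\pm\infty$, where $\ell>0$, $p=2H+1$ and $0<H<1$.
\end{itemize}
Here $H$ is the local Hurst index of the noise. The Mat\'ern densities $\sigma^2(\theta^2+\omega^2)^{-H-1/2}$ are examples, and $H=1/2$ gives the Ornstein--Uhlenbeck process. For $a,h>0$ define
\begin{align*}
S_h(\omega)&:=\sum_{j\in\mathbb Z}S\Big(\omega+\frac{2\pi j}h\Big),&
P_a(\omega)&:=\frac{a}{\pi(a^2+\omega^2)},\\
g_h(a)&:=\int_{\mathbb R}P_a(\omega)\log S_h(\omega)\,d\omega,&
F_h(a)&:=\frac{1-e^{-2ah}}h\,e^{g_h(a)}.
\end{align*}
Let $a_h$ be the smallest positive solution of
\begin{align}\label{root}
\frac{e^{ah}-1}{h}\sqrt{F_h(a)}=K,
\end{align}
and set $L(h):=F_h(a_h)$.

\begin{theorem}\label{szego}
Assume (A1) and (A2). Then $\liminf_nR(0,h,\dots,nh)\ge L(h)$ for all $K,h>0$. There is $K_0>0$, depending only on $S$, such that for $K\le K_0$
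\begin{align*}
\R(h)=L(h)\qquad\text{whenever }K\le h\le1.
\end{align*}
If $H<1/2$ and $K\le K_0$, this identity holds for all $0<h\le1$.
\end{theorem}

The unit of time in this statement is arbitrary and only affects $K_0$. The optimal estimator is the explicit filter \eqref{filter}. Our last main result involves the constants
\begin{align*}
I(H):=\frac1\pi\int_{\mathbb R}\log\Big(\sum_{j\in\mathbb Z}\Big|\frac{x}{x+2\pi j}\Big|^{2H+1}\Big)\frac{dx}{x^2},\qquad
A:=\frac{2\zeta(p)\,\ell}{(2\pi)^pS(0)},
\end{align*}
where $\zeta$ is the Riemann zeta function.

\begin{theorem}\label{threshold}
The equation $I(H)=3/2$ has a unique solution $H_c$ in $(0,1)$, and $H_c<1/2$. Under (A1) and (A2) the following holds for all sufficiently small $K$, depending on $S$.
\begin{enumerate}
\item[(i)] If $H>H_c$, then $\R$ attains its minimum on $(0,\infty)$, and this minimum is strictly smaller than $\liminf_{h\to0}\R(h)$. As $K\to0$, every minimizer satisfies
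\begin{align}\label{hstar}
h^\star\sim\Big(\frac{3/2-I(H)}{(2H+1)A}\Big)^{\frac1{2H}}\Big(\frac{K^2}{2S(0)}\Big)^{\frac1{6H}}.
\end{align}
\item[(ii)] If $H<H_c$, then $\R(0+):=\lim_{h\to0}\R(h)$ exists, and $\R(h)>\R(0+)$ for every $h>0$.
\end{enumerate}
\end{theorem}

\begin{remark}\quad
\begin{itemize}
\item The scheme of \cite{BLLP} ascends the marginal log-likelihood of $X_k$. The scheme \eqref{sga} ascends its conditional log-likelihood given $X_{k-1}$, computed for a constant mean.
\item Equation \eqref{opt} gives $\theta h^\star\sim3(\mu/2)^{2/3}$ as $\mu\to0$ and $\theta h^\star\sim\log\mu$ as $\mu\to\infty$. The first relation agrees with \eqref{hstar}, since here $I(1/2)=1$ and $A=\theta^2/12$.
\item Numerical quadrature, which the proofs do not use, gives $H_c\approx0.22$. We do not settle the case $H=H_c$, nor large $K$ for noises other than Ornstein--Uhlenbeck.
\end{itemize}
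\end{remark}

Section 2 gives some values of the risk. Section 3 shows that a finite optimal sample size persists, in certain parameter ranges, when \eqref{lip} must hold almost surely. All proofs are in Section 4.

\section{Numerical illustration}

Table \ref{t1} evaluates Theorem \ref{exact} on a fixed window. Among the listed sample sizes $N=3$ is best, and even $N=2$ improves on the high frequency limit.

\begin{table}[h]
\centering
\begin{tabular}{lcccccc}
\toprule
$N$&1&2&3&4&8&$\infty$\\
$R_N/v$&0.910&0.865&0.861&0.864&0.878&0.904\\
\bottomrule
\end{tabular}
\caption{Ornstein--Uhlenbeck noise on $[0,1]$, with $\theta=4$ and $\mu=1/2$.}\label{t1}
\end{table}

Table \ref{t2} concerns long windows. The saving in risk is moderate, at most about five per cent in these examples. The optimal mesh, however, is comparable with the correlation time $1/\theta$, so the best possible accuracy is reached with sparse data. For $\mu\ge1$ the past is worthless in the high frequency limit, while it still helps at mesh $h^\star$.

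\begin{table}[h]
\centering
\begin{tabular}{lcccccc}
\toprule
$\mu$&0.118&0.301&0.521&0.786&1.117&1.547\\
\midrule
$\theta h^\star$&0.5&1&1.5&2&2.5&3\\
$\R(h^\star)/v$&0.487&0.738&0.867&0.933&0.967&0.984\\
$\R(0+)/v$&0.492&0.762&0.913&0.986&1&1\\
\bottomrule
\end{tabular}
\caption{Optimal mesh and minimax risk for Ornstein--Uhlenbeck noise.}\label{t2}
\end{table}

\section{The case of Lipschitz paths}

The mean square form of \eqref{lip} is what makes exact formulas possible, but a finite optimum also occurs under the pathwise constraint of \cite{BLLP}. Let the observations take values in $\mathbb R^D$, and let the coordinates of the noise be independent copies of the Ornstein--Uhlenbeck process. Put $|x|_D^2:=D^{-1}\sum_ix_i^2$. Denote by $R_N^{(D)}$ the minimax risk on the design $(0,\frac1N,\dots,1)$, for the loss $|\hat m-m_N|_D^2$, over the reactive drifts such that
\begin{align}\label{as}
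|m_k-m_{k-1}|_D\le K/N\quad\text{almost surely, for all }k.
\end{align}

\begin{proposition}\label{paths}
The minimum $\min_NR_N^{(D)}$ exists and is strictly smaller than $\liminf_NR_N^{(D)}$ in each of the following cases:
\begin{enumerate}
\item[(i)] $D=1$, $\mu$ exceeds an absolute constant, and $2\log\mu\le\theta\le e^{\mu^2/40}$;
\item[(ii)] $\mu<(e^\theta-1)/\theta$, and $D$ is large enough in terms of $\mu$ and $\theta$.
\end{enumerate}
\end{proposition}

We do not know whether the conclusion holds for $D=1$ throughout the range $\mu<(e^\theta-1)/\theta$.

\section{Proofs}

We write $u_k:=m_k-m_{k-1}$. By induction, $m_k$ and $u_k$ are functions of $(U,Y_0,\dots,Y_{k-1})$.

\subsection{Proof of Theorem \ref{exact}}\label{s1}

Fix $k$, suppose that $x:=x_{k-1}\in(0,\sqrt v]$, and drop the index $k$ from $h,\rho,s$. For $\alpha\in\mathbb R$ and $d\ge0$ let
\begin{align*}
Q(\alpha,d):=\big((1-\alpha+\alpha\rho)x+(1-\alpha)d\big)^2+\alpha^2s^2.
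\end{align*}
The quadratic $Q(\cdot,d_k)$ is minimized at $\alpha_k$, with minimum $x_k^2$. Since $\rho(1-\rho)x^2<s^2$, we have $d_k>0$. Moreover,
\begin{align*}
1-\alpha_k=\frac{s^2-\rho xb_k}{b_k^2+s^2}\ge0,
\end{align*}
with equality if $d_k<Kh$. Hence $\alpha_k\in(0,1]$ and $Q(\alpha_k,Kh)=Q(\alpha_k,d_k)$. For $\alpha\in[0,1]$ the function $Q$ is nondecreasing in $d$. It follows that $x_k=T_h(x)$, where $T_h(x)>0$ is given by
\begin{align}\label{T}
T_h(x)^2=\min_{0\le\alpha\le1}Q(\alpha,Kh)=\max_{0\le d\le Kh}\frac{(x+d)^2s^2}{((1-\rho)x+d)^2+s^2};
\end{align}
the last ratio is $\min_{\alpha\in\mathbb R}Q(\alpha,d)$. The first expression shows that $T_h$ is continuous and nondecreasing. Taking $\alpha=1$ gives $x_k^2\le\rho^2x^2+s^2\le v$, so the hypothesis on $x$ propagates.

\emph{Upper bound.} Let $e_k:=\hat m_k-m_k$ and $\varepsilon_k:=Y_k-\rho Y_{k-1}$. The bracket in \eqref{sga} equals
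\begin{align*}
\nu_k:=u_k-(1-\rho)e_{k-1}+\varepsilon_k.
\end{align*}
Therefore $e_0=Y_0$ and
\begin{align*}
e_k=(1-\alpha_k+\alpha_k\rho)e_{k-1}-(1-\alpha_k)u_k+\alpha_k\varepsilon_k.
\end{align*}
The variable $\varepsilon_k$ is centered, has variance $s^2$ and is independent of $(e_{k-1},u_k)$. If $\|e_{k-1}\|\le x_{k-1}$, the triangle inequality gives $\|e_k\|^2\le Q(\alpha_k,Kh)=x_k^2$. Thus $\|e_n\|^2\le x_n^2$ for every reactive drift.

\emph{Lower bound.} Consider the drift that moves away from the estimate:
\begin{align}\label{flee}
m_0:=U\sim\mathtt N(0,\tau^2),\qquad m_k:=m_{k-1}+\frac{d_k}{x_{k-1}}(m_{k-1}-\hat m_{k-1}).
\end{align}
For this drift
\begin{align}\label{ar}
\nu_k=\varepsilon_k-\frac{b_k}{x_{k-1}}e_{k-1},\qquad e_k=\frac{x_{k-1}+d_k}{x_{k-1}}e_{k-1}+\alpha_k\nu_k.
\end{align}
By induction $\|e_k\|^2=Q(\alpha_k,d_k)=x_k^2$. Hence $\|u_k\|=d_k$, and \eqref{lip} holds. Also
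\begin{align*}
\E[e_k\nu_k]=-(x_{k-1}+d_k)b_k+\alpha_k(b_k^2+s_k^2)=0.
\end{align*}
Since $e_k$ is a combination of $e_{k-1}$ and $\varepsilon_k$, another induction shows that $e_n$ is orthogonal to $\nu:=(\nu_1,\dots,\nu_n)$.

The observations generate the same $\sigma$-field as $(X_0,\nu)$. All variables are jointly Gaussian, $X_0=U+Y_0$, and $U$ is independent of $(Y_0,\nu,e_n)$. Consequently
\begin{align}\label{post}
\operatorname{Var}(m_n\mid X_0,\dots,X_n)=x_n^2-\frac{\E[e_nY_0]^2}{\operatorname{Var}(X_0\mid\nu)}\ge x_n^2\Big(1-\frac v{\tau^2}\Big).
\end{align}
This bounds the risk of every estimator from below. Letting $\tau\to\infty$ completes the proof.

\subsection{Proof of Theorem \ref{rate}}\label{s2}

We rescale time by $\theta$ and space by $\sqrt v$. The covariance becomes $e^{-|t-s|}$, the constant $K$ becomes $\mu$, and the fixed window becomes $[0,\theta]$.

Let $x\in(0,1]$ and $\beta:=\sqrt{1-x^2}$. For $d\ge0$ put $r:=x/(x+d)$ and $\gamma:=(r-\rho)/(1-\rho r)$. The identity $(1-\rho r)^2=(1-r^2)(1-\rho^2)+(r-\rho)^2$ gives
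\begin{align}\label{mobius}
\frac{((1-\rho)x+d)^2+s^2}{(x+d)^2s^2}-\frac1{x^2}=\frac{(1-\rho r)^2}{(1-\rho^2)x^2}\,(\gamma^2-\beta^2).
\end{align}
As $d$ increases from $0$ to $\mu h$, the number $\gamma$ decreases continuously from $1$ to
$\frac{(1-\rho)x-\rho\mu h}{(1-\rho)x+\mu h}$. By \eqref{T}, $T_h(x)<x$ exactly when this last value exceeds $\beta$. Equivalently,
\begin{align}\label{crit}
T_h(x)<x\iff\mu<G(\beta,h):=(1-\beta)\sqrt{1-\beta^2}\,\frac{e^h-1}{h(1+\beta e^h)}.
\end{align}
We extend $G$ continuously to $h=0$. It is strictly decreasing in $\beta$ and vanishes at $\beta=1$. Let $\beta_h$ solve $G(\beta_h,h)=\mu$ if $G(0,h)>\mu$, and let $\beta_h:=0$ otherwise. Then $\beta_h$ is continuous in $h\ge0$.

Since $T_h$ is nondecreasing and $T_h(1)\le1$, its iterates starting from $1$ are nonincreasing. By \eqref{crit} they stay at or above $(1-\beta_h^2)^{1/2}$, and $T_h$ has no larger fixed point. Hence they converge to that value, and
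\begin{align}\label{steady}
\R(h)=1-\beta_h^2.
\end{align}

\emph{Proof of (i).} We have $B(h)=\phi(-h)/\phi(h)$ with $\phi(h):=\int_0^1(1-t)e^{th}dt$. So $B$ decreases strictly from $1$ to $0$ on $(0,\infty)$. From $1+B(h)e^h=h(e^h-1)/(e^h-1-h)$ we obtain
\begin{align*}
\partial_h\log G(\beta,h)&=\frac1{1+\beta e^h}-\frac1{1+B(h)e^h},\\
G(B(h),h)&=\frac{2(\sinh h-h)}{h^2}\sqrt{1-B(h)^2}.
\end{align*}
The second function increases strictly from $0$ to $\infty$, so it equals $\mu$ at a single point $h^\star$. Put $\beta^\star:=B(h^\star)=\beta_{h^\star}$. By the first formula, $G(\beta^\star,h)<\mu$ for every $h\in[0,\infty)$ other than $h^\star$. For these $h$ we get $\beta_h<\beta^\star$, and \eqref{steady} gives the assertions on $\R$.

Finally, let $x^\star:=\R(h^\star)^{1/2}$. By \eqref{crit}, $T_h(x^\star)\ge x^\star$ for every $h>0$. Monotonicity of $T_h$ then gives $x_k\ge x^\star$ along every design.

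\emph{Proof of (ii).} Now $h=\theta/N$. By \eqref{crit}, $R_N<1$ if and only if $\mu<(e^h-1)/h$. This ratio is increasing in $h$, which settles the case $\mu\ge(e^\theta-1)/\theta$. If $1\le\mu<(e^\theta-1)/\theta$, then $R_1<1$, while $R_N\ge\R(\theta/N)\to1$ because $\beta_0=0$. This case is therefore settled too.

Let $\mu<1$. For $x\le1$ we have
\begin{align*}
\rho x\big((1-\rho)x+\mu h\big)\le\rho(1-\rho)+\rho h\le1-\rho^2,
\end{align*}
so $d_k=\mu h$ at every step. With $w:=x+\mu$ and $b:=(1-\rho)x+\mu h$,
\begin{align*}
T_h(x)=(x+\mu h)\Big(1+\frac{b^2}{s^2}\Big)^{-1/2},\qquad \frac{b^2}{s^2}=\frac{w^2}2h+\frac{\mu w}2h^2+O(h^3).
\end{align*}
Thus, uniformly in $x\in(0,1]$,
\begin{align*}
T_h(x)=x+hf(x)+h^2\Big(\frac{3xw^4}{32}-\frac{\mu w^2}4-\frac{\mu xw}4\Big)+O(h^3),\qquad f(x):=\mu-\frac{xw^2}4.
\end{align*}
Let $\Phi_t$ be the flow of $\dot x=f(x)$. We have $f(0)>0$, $f(1)=-(1-\mu)^2/4<0$ and $f'<0$ on $[0,1]$. Hence $\Phi_t$ maps $[0,1]$ into itself, and is increasing and $1$-Lipschitz there. Subtracting from $\Phi_h=x+hf+\frac12h^2ff'+O(h^3)$ gives
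\begin{align*}
\Phi_h(x)-T_h(x)=\frac{\mu w^2(2-xw)}{16}h^2+O(h^3).
\end{align*}
The coefficient of $h^2$ is at least $\mu^3(1-\mu)/16$. So $0<\Phi_h-T_h\le Ch^2$ for small $h$, and by induction $0<\Phi_\theta(1)-x_N\le CNh^2$. Therefore
\begin{align}\label{Rinf}
R_\infty=\Phi_\theta(1)^2<1,
\end{align}
and $R_N<R_\infty$ for all large $N$. A convergent sequence with a term below its limit attains its minimum, and the proof is complete.

\subsection{Proof of Theorem \ref{szego}}

In this subsection and the next, the constants in $C$, $O(\cdot)$ and $\asymp$ depend only on $S$.

\emph{Preliminary estimates.} We extend the notation to $h=0$ by $S_0:=S$ and $F_0(a):=2ae^{g_0(a)}$, reading \eqref{root} as $a\sqrt{F_0(a)}=K$. Choose $\eta\in(0,1]$ so that the strip in (A1) contains $\{|\operatorname{Im}\omega|\le2\eta\}$ and $2\eta|S'/S|\le1$ there. For real $\omega$ and $|y|\le2\eta$ we then have $S(\omega+iy)=e^\xi S(\omega)$ with $|\xi|\le1$. Summing over translates, $S_h$ is holomorphic in the strip and
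\begin{align}\label{strip}
\operatorname{Re}S_h(\omega+iy)\asymp|S_h(\omega+iy)|\asymp S_h(\omega).
\end{align}
By (A2) and positivity, $S(\omega)\asymp(1+|\omega|)^{-p}$. For $|\omega|\le\pi/h$ the other terms of $S_h$ add up to $O(h^p)$, so
\begin{align}\label{size}
S_h(\omega)\asymp(1+|\omega|)^{-p}\qquad(0\le h\le1,\ |\omega|\le\pi/h).
\end{align}

We claim that $|\log S_h(\omega)-\log S_h(0)|\le C|\omega|^{1/2}$ for all $h\ge0$ and all real $\omega$. By periodicity we may assume $|\omega|\le\pi/h$. For $|\omega|\le\pi$ the claim follows from $|S_h'|\le CS_h$. Otherwise $h<1$, and it follows from \eqref{size}. Since $\int P_a=1$, $\int\partial_aP_a=0$ and $|a\partial_aP_a|\le P_a$, the claim yields
\begin{align}\label{g}
|g_h(a)-\log S_h(0)|+|ag_h'(a)|\le C\sqrt a\qquad(a>0,\ h\ge0).
\end{align}
Equation \eqref{root} can be rewritten as
\begin{align}\label{root2}
2a^3\chi(ah)e^{g_h(a)}=K^2,\qquad\chi(x):=\Big(\frac{\sinh(x/2)}{x/2}\Big)^2\frac{\sinh x}x.
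\end{align}
For $h>0$ it has a solution, because $g_h$ is bounded. For $h=0$ it has one when $K$ is small, by \eqref{g}. As $\chi\ge1$ and $g_h\ge g_0$, we get
\begin{align}\label{a0}
a_h\le a_0\quad\text{for all }h,\qquad a_0\sim\Big(\frac{K^2}{2S(0)}\Big)^{1/3}\quad\text{as }K\to0.
\end{align}

Fix $h>0$ and put $z=e^{ih\omega}$. By \eqref{strip} there is a Laurent expansion $\log(S_h(\omega)/h)=\sum_jc_jz^j$ for $e^{-2\eta h}<|z|<e^{2\eta h}$, with real coefficients $c_j=c_{-j}$. The Szeg\H{o} function
\begin{align*}
\Psi(z):=\exp\Big(\frac{c_0}2+\sum_{j\ge1}c_jz^j\Big)=\sum_{j\ge0}\psi_jz^j
\end{align*}
is holomorphic and zero-free for $|z|<e^{2\eta h}$, and it satisfies
\begin{align}\label{factor}
h\Psi(z)\Psi(1/z)=S_h(\omega).
\end{align}
The sequence $Y_k=Y(kh)$, $k\in\mathbb Z$, has spectral density $S_h(x/h)/h$. It therefore has the Wold representation $Y_k=\sum_{j\ge0}\psi_j\varepsilon_{k-j}$, where now the $\varepsilon_k$ are independent standard Gaussian variables. With $r:=e^{-ah}$ we have $\int P_a(\omega)e^{ijh\omega}d\omega=r^{|j|}$, whence
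\begin{align*}
F_h(a)=(1-r^2)\Psi(r)^2.
\end{align*}
We also write $\kappa:=1/r-1$, so that \eqref{root} reads $\kappa\sqrt{F_h(a)}=Kh$.

\emph{Lower bound.} Fix $a<a_h$, so that $\kappa\sqrt{F_h(a)}<Kh$. Following the idea of \cite{SK}, define
\begin{align*}
m_0:=U\sim\mathtt N(0,\tau^2),\qquad m_{k+1}:=m_k+\kappa\big(m_k-\E[m_k\mid X_0,\dots,X_k]\big).
\end{align*}
By induction, $m_k-r^{-k}U$ is a linear function of $X_0,\dots,X_{k-1}$. Observing $X_0,\dots,X_k$ is thus equivalent to observing $r^{-j}U+Y_j$ for $j\le k$. Let $\Sigma_k$ be the covariance matrix of $(Y_k,\dots,Y_0)$ and let $\mathbf r_k:=(1,r,\dots,r^k)^\top$. The variance $V_k$ of $m_k$ given $X_0,\dots,X_k$ satisfies
\begin{align*}
V_k^{-1}=r^{2k}\tau^{-2}+J_k,\qquad J_k:=\mathbf r_k^\top\Sigma_k^{-1}\mathbf r_k=\max_{\varphi}\frac{\varphi(r)^2}{\|\varphi\Psi\|_{H^2}^2},
\end{align*}
where $\varphi$ ranges over the nonzero real polynomials of degree at most $k$. The functions $\varphi\Psi$ are dense in the real Hardy space $H^2$, and evaluation at $r$ has squared norm $(1-r^2)^{-1}$ on that space. Hence $J_k\uparrow1/F_h(a)$. This is Szeg\H{o}'s limit for Christoffel functions \cite{GS}.

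It follows that $J_k\ge\kappa^2/(Kh)^2$ for all but finitely many $k$. If $\tau$ is small enough, then $V_k^{-1}\ge\kappa^2/(Kh)^2$ for every $k$, and so $\|u_{k+1}\|=\kappa\sqrt{V_k}\le Kh$. The drift is then admissible, and $R(0,h,\dots,nh)\ge V_n\to F_h(a)$. Letting $a\uparrow a_h$ proves the lower bound.

\emph{Upper bound.} From now on $a=a_h$ and $L=L(h)$, so that $Kh=\kappa\sqrt L$. Define
\begin{gather*}
q(z):=\frac{1-r^2}{r(r-z)}\Big(\frac{\Psi(r)}{\Psi(z)}-1\Big),\qquad
\Delta(z):=1-r^2z-r(1-r)zq(z),\\
W(z):=\frac{r^2(1-q(z))}{\Delta(z)}=\sum_{j\ge0}W_jz^j.
\end{gather*}
The singularity of $q$ at $r$ is removable. Direct substitution gives
\begin{align}\label{ident}
1-\kappa zW=\frac{1-rz}{\Delta},\qquad\big(1-(1-z)W\big)\Psi=\frac{(1-r^2)\Psi(r)}{\Delta}.
\end{align}

\begin{lemma}\label{pos}
Let $\Lambda(h):=\int_0^{\pi/h}(1+\omega)^{p/2-2}d\omega$. There is $c>0$, depending only on $S$, with the following property. If $h\le1$ and $a\Lambda(h)\le c$, then $\Delta$ is holomorphic and zero-free in a neighbourhood of $\{|z|\le1/r\}$, and $W_j>0$ for all $j$.
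\end{lemma}

We first deduce the theorem. Since $p<3$ we have $\Lambda(h)\le Ch^{-1/2}$, and $\Lambda$ is bounded if $p<2$. By \eqref{a0}, $a\Lambda(h)\le CK^{1/6}$ for $K\le h\le1$. If $H<1/2$, then $a\Lambda(h)\le CK^{2/3}$ for all $h\le1$. So for small $K$ the lemma applies in both stated ranges.

Evaluate the first identity of \eqref{ident} at $z=1/r$. It shows that the positive numbers $\lambda_j:=\kappa W_jr^{-j-1}$ add up to one. The two identities together give
\begin{align}\label{mix}
\big(1-(1-z)W\big)\Psi&=\sqrt{L(1-r^2)}\,\frac{1-\sum_j\lambda_j(rz)^{j+1}}{1-rz}\nonumber\\
&=\sqrt{L(1-r^2)}\sum_{j\ge0}\lambda_j\sum_{k=0}^j(rz)^k.
\end{align}
Consider the estimator
\begin{align}\label{filter}
\hat m:=X_n-\sum_{j=0}^{n-1}W_j(X_{n-j}-X_{n-j-1}).
\end{align}
Take any reactive drift and set $u_k:=0$ for $k\le0$. Up to a term of norm at most $2\sqrt v\sum_{j\ge n}W_j$, which tends to zero, the error $\hat m-m_n$ equals
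\begin{align*}
Y_n-\sum_{j\ge0}W_j(Y_{n-j}-Y_{n-j-1})-\sum_{j\ge0}W_ju_{n-j}.
\end{align*}
By \eqref{mix} and the Wold representation, this is the convex combination $\sum_j\lambda_jZ_j$ of the variables
\begin{align*}
Z_j:=\sqrt{L(1-r^2)}\sum_{k=0}^jr^k\varepsilon_{n-k}-\frac{r^{j+1}}\kappa u_{n-j}.
\end{align*}
The increment $u_{n-j}$ is independent of $(\varepsilon_{n-j},\dots,\varepsilon_n)$ and has norm at most $\kappa\sqrt L$. Hence
\begin{align*}
\|Z_j\|^2\le L(1-r^{2j+2})+Lr^{2j+2}=L.
\end{align*}
The triangle inequality now gives $\R(h)\le L$.

\begin{proof}[Proof of Lemma \ref{pos}]
As $\Lambda(h)\ge\Lambda(1)>0$, we may take $a$ as small as we need; in particular $a\le\eta/4$. Put $\langle z\rangle:=1+|1-z|/h$. For $|z|\le e^{2\eta h}$ we have $|e^{3h}-z|\asymp h\langle z\rangle$. For $z=e^{ih(\omega+iy)}$ with $|\omega|\le\pi/h$ and $|y|\le2\eta$, we have $\langle z\rangle\asymp1+|\omega|$.

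By \eqref{size} and \eqref{factor}, the zero-free function $\sqrt h\,\Psi(z)\big((e^{3h}-z)/h\big)^{p/2}$ has modulus $\asymp1$ on the unit circle. The maximum principle, applied to it and to its reciprocal, gives the same in the unit disc. Outside the disc we use \eqref{factor} with \eqref{strip} and \eqref{size}. Altogether, $\sqrt h\,|\Psi(z)|\asymp\langle z\rangle^{-p/2}$ for $|z|<e^{2\eta h}$. Since $\langle r\rangle\le2$, it follows that
\begin{align}\label{q}
|q(z)|\le\frac{Cah\langle z\rangle^{p/2}}{|z-r|}\qquad(|z|\le e^{\eta h}).
\end{align}

Let $\Gamma$ be the circle $|z|=e^{\eta h}$. The points $r$, $r^{-1}$ and $r^{-2}$ lie inside $\Gamma$, at distance at least $\eta h/2$ from it and within $Ch$ of $1$. On $\Gamma$, therefore,
\begin{align*}
|z-r|\asymp|1-rz|\asymp|1-r^2z|\asymp h\langle z\rangle,\qquad|q(z)|\le Ca\langle z\rangle^{p/2-1}.
\end{align*}
As $p<4$, this gives $|\Delta(z)-(1-r^2z)|\le Ca^2|1-r^2z|$ on $\Gamma$. For small $a$ we conclude that $|\Delta|\asymp h\langle z\rangle$ on $\Gamma$. By Rouch\'e's theorem, $\Delta$ has exactly one zero $z_0$ inside $\Gamma$, and it is simple.

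Next apply \eqref{q} on the circle $|z-1|=\eta h$. Cauchy's estimates give $|q|+h|q'|\le Ca$ on the disc $|z-1|\le\eta h/2$. For small $a$ this disc contains $[r^{-1},r^{-3}]$, and
\begin{align*}
\Delta(r^{-1})=(1-r)\big(1-q(r^{-1})\big)>0,\qquad\Delta(r^{-3})=-\kappa\big(1+q(r^{-3})/r\big)<0.
\end{align*}
So $z_0\in(r^{-1},r^{-3})$, which proves the first assertion. We also obtain $q(z_0)=O(a)$ and $\Delta'(z_0)=-1+O(a)$. The residue theorem yields, uniformly in $j\ge0$,
\begin{align*}
W_j=(1+O(a))z_0^{-j}+\frac1{2\pi i}\oint_\Gamma W(z)z^{-j-1}dz.
\end{align*}
The function $r^2z^{-j-1}/(1-r^2z)$ has all its poles inside $\Gamma$ and is $O(|z|^{-2})$ at infinity, so its integral over $\Gamma$ vanishes. We may therefore replace $W$ in the integral by
\begin{align*}
W(z)-\frac{r^2}{1-r^2z}=-\frac{r^2(1-rz)q(z)}{(1-r^2z)\Delta(z)}.
\end{align*}
On $\Gamma$ this has modulus at most $Cah^{-1}\langle z\rangle^{p/2-2}$. Writing $z=e^{\eta h+ih\omega}$ with $|\omega|\le\pi/h$, we find
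\begin{align*}
W_j\ge(1-Ca)z_0^{-j}-Ca\Lambda(h)e^{-\eta hj}.
\end{align*}
Since $z_0<e^{\eta h}$, the right hand side is positive for every $j$ once $c$ is small enough.
\end{proof}

\subsection{Proof of Theorem \ref{threshold}}

\emph{The function $I$.} Let $E_p(x):=\sum_{j\ne0}|x/(x+2\pi j)|^p$. For every constant $C>0$ the function $x^{-2}\log(1+CE_p(x))$ is integrable. Indeed, $E_p(x)=O(|x|^p)$ near $0$ with $p>1$, and $E_p(x)\le C_p|x|^p|\sin(x/2)|^{-p}$ everywhere. So $I$ is finite. It is convex by H\"older's inequality, and $I(H)\to\infty$ as $H\to0$ by Fatou's lemma.

For $p=2$ we have $1+E_2(x)=x^2/|1-e^{ix}|^2$. The Poisson formula gives
\begin{align*}
\frac1a\int P_a(x)\log(1+E_2(x))\,dx=\frac2a\log\frac a{1-e^{-a}}.
\end{align*}
Letting $a\to0$, monotone convergence shows that $I(1/2)=1$. For $p\ge2$ we have $1+E_p\le(1+E_2)^{p/2}$, so $I(H)\le H+1/2<3/2$ on $[1/2,1)$. By convexity there is a unique $H_c\in(0,1/2)$ such that $I>3/2$ on $(0,H_c)$ and $I<3/2$ on $(H_c,1)$.

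\emph{The cost of aliasing.} We show that, as $(a,h)\to(0,0)$ in any manner,
\begin{align}\label{alias}
g_h(a)-g_0(a)=\int P_a\log\frac{S_h}S=(I(H)+o(1))\,ah+(A+o(1))\,h^p.
\end{align}
By (A2), uniformly for $|\omega|\le1$,
\begin{align*}
\log\frac{S_h(\omega)}{S(\omega)}=h^p\Big(\frac{AS(0)}{S(\omega)}+o(1)\Big).
\end{align*}
Since $P_a$ is an approximate identity, this region contributes $(A+o(1))h^p$. With $x=h\omega$, the remaining region contributes
\begin{align*}
\frac{ah}\pi\int_{|x|>h}\log\frac{S_h(x/h)}{S(x/h)}\,\frac{dx}{x^2+a^2h^2}.
\end{align*}
For $x\notin2\pi\mathbb Z$ the ratio under the logarithm tends to $1+E_p(x)$. For $|x|>h$ it lies between $1$ and $1+CE_p(x)$, because $S(\omega)\le C|\omega|^{-p}$ for all $\omega$ and $S(\omega)\ge|\omega|^{-p}/C$ for $|\omega|>1$. Dominated convergence completes the proof of \eqref{alias}.

\emph{Small meshes.} Let $\delta:=\log(a_0/a_h)\ge0$. Comparing \eqref{root2} at $h$ and at $0$ gives
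\begin{align*}
3\delta+g_0(a_0)-g_0(a_h)=g_h(a_h)-g_0(a_h)+\log\chi(a_hh).
\end{align*}
By \eqref{g} the left hand side is $(3+O(\sqrt{a_0}))\delta$. On the right we use \eqref{alias} and $\log\chi(x)=O(x^2)$. As $(K,h)\to(0,0)$ we first get $\delta\to0$, that is $a_h\sim a_0$, and then
\begin{align*}
3\delta=(I(H)+o(1))\,a_0h+(A+o(1))\,h^p.
\end{align*}
By \eqref{root}, $L(h)=K^2h^2/(e^{a_hh}-1)^2$ and $L(0)=K^2/a_0^2$. Hence $\log(L(h)/L(0))=2\delta-(1+o(1))a_0h$, and
\begin{align}\label{expansion}
\frac32\log\frac{L(h)}{L(0)}=\Big(I(H)-\frac32+o(1)\Big)a_0h+(A+o(1))\,h^p.
\end{align}
In particular, $L(h)\to L(0)$ as $h\to0$ for each fixed small $K$. Moreover, $L$ is continuous on $(0,\infty)$. Indeed, the left hand side of \eqref{root2} is continuous in $(a,h)$, and by \eqref{g} it is strictly increasing in $a\in(0,2a_0]$.

\emph{Large meshes.} Fix $h_1>0$. We claim that, for all small $K$,
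\begin{align}\label{large}
L(h)>L(0)\qquad\text{for every }h\ge h_1.
\end{align}
At least $h/(2h_1)$ of the points $2\pi j/h$ lie in $(0,2\pi/h_1]$. So $S_h(0)\ge(1+c_1h)S(0)$, where $c_1>0$ depends on $h_1$ and $S$. If $a_hh>1/4$, then \eqref{g} gives
\begin{align*}
L(h)\ge(1-e^{-1/2})\,c_1S(0)\,e^{-C\sqrt{a_0}},
\end{align*}
whereas $L(0)\to0$ as $K\to0$.

If $a_hh\le1/4$, we use the identity $L(h)^{3/2}=Kr(1+r)e^{g_h(a_h)}$ with $r=e^{-a_hh}$, which also holds at $h=0$. Since $r(1+r)/2\ge r^2\ge1-2a_hh$, it gives
\begin{align*}
\Big(\frac{L(h)}{L(0)}\Big)^{3/2}\ge(1+c_1h)(1-2a_hh)e^{-C\sqrt{a_0}}\ge\Big(1+\Big(\frac{c_1}2-2a_0\Big)h\Big)e^{-C\sqrt{a_0}}.
\end{align*}
For small $K$ this exceeds $1$ for all $h\ge h_1$, which proves \eqref{large}.

\emph{Conclusion.} Let $H<H_c$. Both terms in \eqref{expansion} are positive when $K$ and $h$ are small. Together with \eqref{large}, this gives $\R(h)\ge L(h)>L(0)$ for all $h>0$. Since $H<1/2$, Theorem \ref{szego} gives $\R=L$ on $(0,1]$, so $\R(0+)=L(0)$. This proves (ii).

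Let $H>H_c$, and define $h_K$ by $pAh_K^{p-1}=(3/2-I(H))a_0$. By \eqref{a0}, $h_K$ is asymptotic to the right hand side of \eqref{hstar}. Fix a small $\epsilon>0$. For $h_1$ and $K$ small enough and $h=yh_K\le h_1$, the expansion \eqref{expansion} reads
\begin{align*}
\frac32\log\frac{L(h)}{L(0)}=Ah_K^p\big((1+\epsilon_1)y^p-(1+\epsilon_2)py\big),\qquad|\epsilon_1|,|\epsilon_2|\le\epsilon.
\end{align*}
The function $y^p-py$ has its unique minimum on $[0,\infty)$ at $y=1$, with value $1-p<0$. By continuity and \eqref{large}, $L$ attains its minimum on $(0,\infty)$, and this minimum is below $L(0)$. As $\epsilon$ is arbitrary, all minimizers of $L$ are asymptotic to $h_K$.

These minimizers lie in the range where Theorem \ref{szego} gives $\R=L$. This is clear for $H<1/2$, and for $H\ge1/2$ it follows from $h_K\asymp K^{1/(3H)}\ge K^{2/3}$. Since $\R\ge L$ everywhere, $\R$ and $L$ have the same minimum and the same minimizers. Finally, $\liminf_{h\to0}\R(h)\ge L(0)$. This proves (i).

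\subsection{Proof of Proposition \ref{paths}}

We rescale as in Section \ref{s2}, so that $h=\theta/N$, and we write $R_N(\mu)$ to show the dependence on $\mu$. The upper bound of Section \ref{s1} uses only orthogonality and the triangle inequality. It applies to $\mathbb R^D$-valued variables and gives $R_N^{(D)}\le R_N(\mu)$. It is therefore enough to prove that
\begin{align}\label{goal}
\liminf_NR_N^{(D)}>\inf_NR_N(\mu).
\end{align}

Fix $0<\mu'\le\mu$ and $M>0$. Run the drift \eqref{flee} for the constant $\mu'$ independently in each coordinate. Let $\epsilon_N$ be the probability that it violates \eqref{as} at some step; this probability does not depend on $\tau$. If we shorten every increment that is too long, we obtain a reactive drift satisfying \eqref{as}. It agrees with the original one outside an event of probability $\epsilon_N$.

Under the original drift each coordinate of $m_N$ is Gaussian given the observations, with variance bounded below by \eqref{post}. If $Z$ is standard Gaussian, then $\E\min\{(sZ-c)^2,M\}$ is smallest at $c=0$, because the law of $Z$ is symmetric and unimodal. We truncate the loss at $M$ in each coordinate, compare the two drifts, and let $\tau\to\infty$. This gives
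\begin{align}\label{trunc}
R_N^{(D)}\ge\E\min\{R_N(\mu')Z^2,M\}-M\epsilon_N.
\end{align}

\emph{Case (i).} Take $\mu'=\mu\ge2$, $M=\mu^2$ and $h\le1$. Then $x_k=1$, $\alpha_k=1$, $e_k=Y_k$ and $d_k=e^h-1\le2h$ for all $k$. A violation of \eqref{as} thus requires $\sup_{[0,\theta]}|Y|>\mu/2$. The Borell--TIS inequality \cite[Theorem 2.1.1]{AT} bounds $\mathbb P(\sup_{[0,1]}Y>\E\sup_{[0,1]}Y+y)$ by $e^{-y^2/2}$ for $y>0$. A union bound over unit intervals gives $\epsilon_N\le C\theta e^{-\mu^2/10}$, with $C$ absolute. By \eqref{trunc},
\begin{align*}
\liminf_NR_N^{(1)}\ge1-C\mu^2\theta e^{-\mu^2/10}.
\end{align*}
On the other hand, $e^{-\theta}\le\frac12(1+\mu\theta)^{-1}$ when $\mu$ is large and $\theta\ge2\log\mu$. Formulas \eqref{T} and \eqref{mobius} with $x=1$ and $h=\theta$ then give $R_1^{-1}-1\ge\frac14(1+\mu\theta)^{-2}$. Hence $R_1\le1-\frac15(1+\mu\theta)^{-2}$. Since $\theta^3\le e^{3\mu^2/40}$, inequality \eqref{goal} follows for large $\mu$.

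\emph{Case (ii).} Take $\mu'<\mu$ and $h\le1/2$. By \eqref{ar}, each coordinate of $(e_k/x_k)$ is a Gaussian Markov chain with unit variances and successive correlations $(1+b_k^2/s_k^2)^{-1/2}$. As $b_k\le(1+\mu)h$ and $s_k^2\ge h$, these correlations are at least $e^{-(1+\mu)^2h/2}$. So the chain has the law of $Y$ sampled at some points of $J:=[0,(1+\mu)^2\theta/2]$. Since $|u_k|_D\le\mu'h\,|e_{k-1}/x_{k-1}|_D$, we obtain
\begin{align*}
\epsilon_N\le\mathbb P\Big(\sup_{t\in J}\frac1D\sum_{i=1}^DY^{(i)}(t)^2>\Big(\frac\mu{\mu'}\Big)^2\Big),
\end{align*}
where the $Y^{(i)}$ are independent copies of $Y$. This bound does not depend on $N$. It tends to zero as $D\to\infty$ by the law of large numbers in the separable Banach space $C(J)$.

In \eqref{trunc} we now let $N$, then $D$, then $M$ tend to infinity, and obtain
\begin{align*}
\liminf_D\,\liminf_NR_N^{(D)}\ge R_\infty(\mu').
\end{align*}
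The function $R_\infty$ is continuous in $\mu$. Indeed, \eqref{Rinf} is continuous for $\mu<1$ and tends to $1$ as $\mu\uparrow1$, while $R_\infty=1$ for $\mu\ge1$. Letting $\mu'\uparrow\mu$ and using Theorem \ref{rate}(ii) proves \eqref{goal} for all large $D$.

\begin{thebibliography}{99}

\bibitem{AMP} D. Abreu, P. Milgrom and D. Pearce. Information and timing in repeated partnerships. \emph{Econometrica}, 59:1713--1733, 1991.

\bibitem{AT} R. J. Adler and J. E. Taylor. \emph{Random Fields and Geometry}. Springer, 2007.

\bibitem{AMZ} Y. A\"it-Sahalia, P. A. Mykland and L. Zhang. How often to sample a continuous-time process in the presence of market microstructure noise. \emph{Rev. Financ. Stud.}, 18:351--416, 2005.

\bibitem{BB} T. \"U. Ba\c{s}ar and T. Ba\c{s}ar. Optimum linear causal coding schemes for Gaussian stochastic processes in the presence of correlated jamming. \emph{IEEE Trans. Inform. Theory}, 35(1), 1989.

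\bibitem{BLLP} E. Bernardi, A. Lanconelli, C. S. A. Lauria and B. T. Per\c{c}in. Non trivial optimal sampling rate for estimating a Lipschitz-continuous function in presence of mean-reverting Ornstein--Uhlenbeck noise. arXiv:2405.10795, 2024.

\bibitem{Butman} S. Butman. A general formulation of linear feedback communication systems with solutions. \emph{IEEE Trans. Inform. Theory}, 15:392--400, 1969.

\bibitem{Cox} D. R. Cox. Statistical analysis of time series: some recent developments. \emph{Scand. J. Statist.}, 8:93--115, 1981.

\bibitem{CKL} D. Creal, S. J. Koopman and A. Lucas. Generalized autoregressive score models with applications. \emph{J. Appl. Econometrics}, 28:777--795, 2013.

\bibitem{CDH} J. Cutler, D. Drusvyatskiy and Z. Harchaoui. Stochastic optimization under distributional drift. \emph{J. Mach. Learn. Res.}, 24, 2023. arXiv:2108.07356.

\bibitem{Donoho} D. L. Donoho. Statistical estimation and optimal recovery. \emph{Ann. Statist.}, 22:238--270, 1994.

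\bibitem{GS} U. Grenander and G. Szeg\H{o}. \emph{Toeplitz Forms and Their Applications}. University of California Press, 1958.

\bibitem{HZ} Y. Huang and Q. Zhu. A pursuit-evasion differential game with strategic information acquisition. arXiv:2102.05469, 2021.

\bibitem{KHMH} T. Kargin, J. Hajar, V. Malik and B. Hassibi. Distributionally robust Kalman filtering over finite and infinite horizon. arXiv:2407.18837, 2024.

\bibitem{Khod} S. Khodadadian. Stochastic tracking of drifting affine fixed points. arXiv:2610.25699, 2026.

\bibitem{Kim} Y.-H. Kim. Feedback capacity of stationary Gaussian channels. \emph{IEEE Trans. Inform. Theory}, 56:57--85, 2010.

\bibitem{SY} J. Sacks and D. Ylvisaker. Linear estimation for approximately linear models. \emph{Ann. Statist.}, 6:1122--1137, 1978.

\bibitem{SS} Y. Sannikov and A. Skrzypacz. Impossibility of collusion under imperfect monitoring with flexible production. \emph{Amer. Econ. Rev.}, 97:1794--1823, 2007.

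\bibitem{SK} J. P. M. Schalkwijk and T. Kailath. A coding scheme for additive noise channels with feedback I: no bandwidth constraint. \emph{IEEE Trans. Inform. Theory}, 12:172--182, 1966.

\bibitem{YJ} M. C. Yovits and J. L. Jackson. Linear filter optimization with game theory considerations. Report TG 240, Johns Hopkins University Applied Physics Laboratory, 1955.

\bibitem{ZGBD} K. Zhou, K. Glover, B. Bodenheimer and J. Doyle. Mixed $H_2$ and $H_\infty$ performance objectives I: robust performance analysis. \emph{IEEE Trans. Automat. Control}, 39:1564--1574, 1994.

\end{thebibliography}
\end{document}
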